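# Exact Exponents for Strategy Skeletons in Linear Rational Arithmetic with a Fixed Quantifier Prefix

Claude

*Autonomous unpublished manuscript*

## Abstract

A primal-dual solver for quantified linear rational arithmetic stops when it has found a winning strategy skeleton, a finite tree of candidate terms for the variables of one player. Tsukada, Unno, Padon and Shoham showed that the corresponding Lagrangian enjoys strong duality, so such a witness always exists. Their theorem does not say how large the witness must be.

We answer this question for every fixed quantifier prefix. For true prenex sentences with $m$ atoms, the smallest witness has $\Theta(m^E)$ branches in the worst case, where $E$ is an explicit function of the prefix. For $n$ alternating quantifiers starting with $\forall$, we have $E=2\lfloor 2^n/3\rfloor$. The lower bound allows arbitrary affine terms. Its simplest case shows that quantifier elimination by substitution of affine terms needs quadratically many of them. For prefixes starting with $\forall$, we also determine the best possible worst-case round exponent of runs that add at most one first move to the SAT skeleton per round.

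We then extend the terms with one infinitesimal per quantifier block. The witness checks remain quantifier-free SMT queries, and we again determine the exact exponent. For the alternating prefix it is $\lfloor 2^n/3\rfloor$, so the worst-case witness size drops to its square root.

## 1 Introduction

Many verification algorithms search for a proof and a refutation at the same time. Tsukada, Unno, Padon and Shoham [1] describe such algorithms by a Lagrangian that plays candidate proofs against candidate refutations. Their generic procedure improves both candidates until one of them beats every opponent. This requires strong duality, and the procedure must write down the winning candidate. The size of the smallest witness therefore limits every implementation, whatever its heuristics.

In most examples of [1], strong duality holds for an idealized Lagrangian whose candidates need not be finitely representable. Quantified linear rational arithmetic (LRA) is an exception. Its candidates are the *strategy skeletons* of Farzan and Kincaid [2], and every sentence has a finite witness. This makes it a natural case in which to ask for a quantitative form of strong duality.

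The existence proof in [1, Section 6.2] repeatedly eliminates a quantifier by substitution, and it states no bound. With the midpoint terms of Ferrante and Rackoff [3], each step may cube the number of atoms. Direct accounting gives $m^{O(3^n)}$ branches for $m$ atoms and $n$ variables. In the other direction, the classical examples for quantifier elimination [4, 6, 7] exhibit doubly exponential growth. They do not determine the exponent for skeletons.

There is a specific obstacle. A skeleton has to name a point *inside* each relevant region by an affine term, and this can cost more than describing the region. Suppose that the winning values of $y$ form an open interval that shrinks to nothing as $x$ approaches some value. We call this a *pinch*. A finite set of affine terms can win near a pinch only if the graph of one of them passes through it. We construct a formula with $m$ atoms and $\Omega(m^2)$ pinches in which no term serves more than two pinches. We then show that these costs multiply across quantifier blocks and that the resulting bound is optimal.

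The construction also suggests a remedy. A term with an infinitesimal offset enters an open interval without knowing its length. We define a Lagrangian based on this idea and determine its worst-case witness size as well. The following table shows some cases for true sentences.

| Prefix | Affine terms | With infinitesimals |
|---|---|---|
| $\forall x\,\exists y$ | $\Theta(m^2)$ | $\Theta(m)$ |
| $\forall x\,\exists y_1\dots y_k$ | $\Theta(m^{k+1})$ | $\Theta(m^k)$ |
| $\forall x\,\exists y\,\forall z\,\exists w$ | $\Theta(m^{10})$ | $\Theta(m^5)$ |
| $n$ alternating quantifiers, $\forall$ first | $\Theta(m^{2\lfloor 2^n/3\rfloor})$ | $\Theta(m^{\lfloor 2^n/3\rfloor})$ |

Asymptotic bounds in $m$ are for a fixed prefix. The theorems also give the dependence on the prefix explicitly.

Our contributions are as follows.

1. We prove matching upper and lower bounds on the size of winning skeletons for every fixed prefix (Theorem 2.3).
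2. We deduce that eliminating $k$ existential variables by substitution takes $\Theta(m^{k+1})$ tuples of affine terms in the worst case, even with one free variable (Corollary 4.6).
3. For prefixes starting with $\forall$, we bound the number of primal-dual rounds from below when counters propose few first moves. The bound is tight for runs that add at most one first move to the SAT skeleton per round (Theorem 5.2).
4. We give a Lagrangian with infinitesimals, determine its exact exponent, and provide a finite set of terms over which every accumulating run is short (Theorems 6.2 and 6.3).

Section 2 recalls the Lagrangian and states the main theorem. Sections 3 and 4 prove its two halves. Section 5 treats rounds, and Section 6 introduces infinitesimals. Section 7 discusses related work. Two technical proofs appear in the appendices.

## 2 Lagrangian for Quantified Linear Arithmetic and Its Witnesses

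This section fixes the notation and defines the exponents associated with a prefix.

### 2.1 Problem Setting

A *term* is an affine function with rational coefficients. An *atom* has the form $\ell<0$ or $\ell\le 0$ for a term $\ell$. We consider sentences over $\mathbb Q$ of the form
$$\varphi \;=\; Q_1x_1.\;\cdots\;Q_\omega x_\omega.\;\vartheta .$$
Here $x_b$ is a block of $k_b\ge1$ variables, the quantifiers $Q_b$ alternate, and $\vartheta$ is quantifier-free. We write $n=\sum_b k_b$, and $m$ is the number of occurrences of atoms in $\vartheta$. The *residual formula* after block $b$ is
$$\psi_b=Q_{b+1}x_{b+1}.\cdots Q_\omega x_\omega.\,\vartheta .$$

**Definition 2.1 (Strategy skeleton [1, 2]).** A *SAT skeleton* is a finite tree
$$\textstyle\pi ::= \bullet \;\mid\; \forall x.\pi \;\mid\; \bigsqcup_i t_i.\pi_i$$
that follows the prefix block by block. At an existential block it lists one or more distinct tuples $t_i$ of terms over the earlier blocks. A *branch* is the sequence of tuples on a path from the root to a leaf. The *size* $|\pi|$ is the number of branches. Skeletons are ordered by inclusion of their sets of branches, and the join is the union. *UNSAT skeletons* $\varrho$ are defined dually. ∎

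In [1], skeletons proceed one variable at a time, and terms mention only the opponent's variables. Such a skeleton is one of ours of the same size. Conversely, we can substitute a player's earlier terms into the later ones and join equal siblings. This does not increase the size or weaken the skeleton.

Applying a SAT skeleton removes the existential quantifiers:
$$\textstyle\vartheta|\bullet\rangle=\vartheta,\qquad (\forall x.\psi)|\forall x.\pi\rangle=\forall x.(\psi|\pi\rangle),\qquad (\exists x.\psi)|\bigsqcup_i t_i.\pi_i\rangle=\bigvee_i(\psi|\pi_i\rangle)[t_i/x].$$
The variable-free formula $\langle\varrho|\varphi|\pi\rangle$ is obtained by also replacing each universal block with the conjunction over the tuples proposed by $\varrho$. The Lagrangian $L_{\mathrm{FK}}(\varrho,\pi)$ is $1$ if this formula is true and $-1$ otherwise.

We use the following facts from [1, Section 6.2].

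- $L_{\mathrm{FK}}$ is anti-monotone in $\varrho$ and monotone in $\pi$.
- We have $\inf_\varrho L_{\mathrm{FK}}(\varrho,\pi)=1$ if and only if $\varphi|\pi\rangle$ is true. We then call $\pi$ *winning*.
- A winning SAT skeleton exists if and only if $\varphi$ is true. The dual statement holds for UNSAT skeletons.

**Lemma 2.2.** *Let $\pi$ be winning, and fix rational values for all universal variables. Then some branch of $\pi$ assigns values to the existential variables that make every residual formula true.*

*Proof.* Descend through $\varphi|\pi\rangle$, taking the fixed values at universal blocks and a true disjunct at existential blocks. Every formula $\psi_b|\pi'\rangle$ met on the way is true. It implies $\psi_b$, since it is obtained from $\psi_b$ by instantiating existential quantifiers. ∎

### 2.2 The Exponents of a Prefix

Let $B=\{b\ge2 \mid Q_b=\exists\}$, and define
$$W_b=\prod_{j=b}^{\omega}(k_j+1),\qquad E=\sum_{b\in B}W_b,\qquad E_\varepsilon=\sum_{b\in B}k_bW_{b+1},$$
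where $W_{\omega+1}=1$. A leading existential block does not contribute, because a single tuple of constants suffices for it.

**Theorem 2.3.** *Fix a quantifier prefix.*

1. *Every true sentence with this prefix and $m$ atoms has a winning SAT skeleton of size at most $3^n(m+n)^E$.*
2. *Suppose $B\neq\emptyset$. For every integer $h\ge2$ there is a true sentence $\varphi_h$ with this prefix such that every winning SAT skeleton has size at least $h^E/2^{|B|}$. The sentence has at most $28Eh+2n$ atoms, and its coefficients have $O(E^2\log h)$ bits.*

*Hence the worst-case size of a smallest winning SAT skeleton is $\Theta(m^E)$.*

The result for false sentences follows by negation.

**Example 2.4.** For $n$ alternating quantifiers starting with $\forall$, the set $B$ consists of the even numbers from $2$ to $n$, and $W_b=2^{n-b+1}$. Thus $E=2\lfloor2^n/3\rfloor$ and $E_\varepsilon=\lfloor2^n/3\rfloor$. ∎

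## 3 Upper Bound for Strategy Skeletons

This section proves Theorem 2.3(1). We reach each cell of a hyperplane arrangement by starting at a vertex and moving a short distance in a fixed direction. In dimension $k$, the vertex and the direction are determined by $k$ hyperplanes and some signs. One more hyperplane determines the distance.

### 3.1 Terms for One Block

Let $y$ be a block of $k$ variables. Let $H$ be a finite set of terms
$$\ell(u,y)=\langle a_\ell,y\rangle+c_\ell(u)$$
that contains the $k$ coordinates of $y$. The *sign vector* of $H$ at a point records the sign of each member of $H$ there.

A *frame* $\Gamma=(\ell_1,\dots,\ell_k;s_1,\dots,s_k)$ consists of members of $H$ with linearly independent vectors $a_{\ell_i}$, together with signs $s_i\in\{-1,0,1\}$. Its *vertex* $v_\Gamma(u)$ is the solution $y$ of $\ell_1=\dots=\ell_k=0$. This is a tuple of terms in $u$. Its *direction* is the constant vector
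$$\textstyle d_\Gamma=\sum_{i=1}^k s_i\eta^i e_i,$$
where $e_1,\dots,e_k$ is the basis dual to $a_{\ell_1},\dots,a_{\ell_k}$. We fix a rational $\eta>0$ so small that, for all $\Gamma$ and $\ell\in H$, the sum $\sum_i s_i\eta^i\langle a_\ell,e_i\rangle$ has the sign of its first nonzero summand, if there is one.

For all sufficiently small $\lambda>0$, the sign vector at $(u,\,v_\Gamma(u)+\lambda d_\Gamma)$ is
$$\sigma_\Gamma(u):\ \ell\ \mapsto\ \begin{cases}\operatorname{sgn}\ell(u,v_\Gamma(u)) & \text{if } \ell(u,v_\Gamma(u))\ne0,\\ \operatorname{sgn}\langle a_\ell,d_\Gamma\rangle & \text{otherwise.}\end{cases}\tag{1}$$

**Lemma 3.1.** *For every $u$, the sign vectors of $H$ attained at points $(u,y)$ are exactly the vectors $\sigma_\Gamma(u)$.*

*Proof.* See Appendix A. ∎

**Corollary 3.2.** *There is a set $T(H)$ of at most $3^k|H|^{k+1}$ tuples of terms with the following property. For all $u$ and $y$, some $t\in T(H)$ gives the same sign vector at $(u,t(u))$ as at $(u,y)$.*

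*Proof.* Fix a frame $\Gamma$. If $\langle a_\ell,d_\Gamma\rangle\ne0$, then $\ell$ vanishes on the line $v_\Gamma(u)+\lambda d_\Gamma$ exactly at
$$\lambda_\ell(u)=-\ell(u,v_\Gamma(u))/\langle a_\ell,d_\Gamma\rangle,$$
which is a term in $u$. Put into $T(H)$ the tuple $v_\Gamma+d_\Gamma$, and the tuple $v_\Gamma+\frac12\lambda_\ell d_\Gamma$ for each such $\ell$ outside the frame. This gives at most $|H|$ tuples for each of at most $3^k|H|^k$ frames.

Now fix $u$. If no $\lambda_\ell(u)$ is positive, the first tuple attains $\sigma_\Gamma(u)$. Otherwise take $\ell$ with the least positive $\lambda_\ell(u)$. It lies outside the frame, and its tuple attains $\sigma_\Gamma(u)$. Lemma 3.1 completes the proof. ∎

### 3.2 Terms for All Blocks

Let $H_\omega$ consist of the terms of the atoms of $\vartheta$ and all $n$ variables. Given $H_b$, take frames with respect to $y=x_b$ and $u=(x_1,\dots,x_{b-1})$, and set
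$$H_{b-1}=\{\ell(u,v_\Gamma(u))\mid \ell\in H_b,\ \Gamma\text{ a frame of }H_b\}.$$
The variables of earlier blocks remain members of $H_{b-1}$. A vertex depends on only $k_b$ members of $H_b$, so $|H_{b-1}|\le|H_b|^{k_b+1}$. Therefore
$$|H_b|\le (m+n)^{W_{b+1}}.\tag{2}$$
Only vertices enter this recursion. The midpoints of Corollary 3.2 do not, which avoids the cubic growth mentioned in the introduction.

**Lemma 3.3.** *The truth of $\psi_b$ at a point depends only on the sign vector of $H_b$ there.*

*Proof.* This is clear for $b=\omega$. Suppose it holds for $b$. By Lemma 3.1, the truth of $\psi_{b-1}$ at $u$ is determined by the vectors $\sigma_\Gamma(u)$. By (1), these are determined by the sign vector of $H_{b-1}$ at $u$. ∎

*Proof of Theorem 2.3(1).* At every node of a block $b\in B$, propose all of $T(H_b)$. If the first block is existential, propose there one tuple of constants satisfying $\psi_1$. Corollary 3.2 and Lemma 3.3 give
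$$\textstyle\exists x_b.\psi_b\iff\bigvee_{t\in T(H_b)}\psi_b[t/x_b],$$
so this skeleton wins. By (2), its size is at most $\prod_{b\in B}3^{k_b}(m+n)^{W_b}\le3^n(m+n)^E$. ∎

**Remark 3.4.** Suppose that $\vartheta$ is built from non-strict atoms by $\wedge$ and $\vee$. Then every $\psi_b$ defines a closed set. Indeed, universal quantification preserves closedness, and a closed definable set is a finite union of closed polyhedra, whose projections are closed. If $v_\Gamma+\lambda d_\Gamma$ satisfies $\psi_b$ for all small $\lambda>0$, then so does $v_\Gamma$. The vertices alone thus give a winning skeleton of size at most $(m+n)^{E_\varepsilon}$. The lower bound below must therefore use strict inequalities. ∎

## 4 Lower Bound for Strategy Skeletons

This section proves Theorem 2.3(2). We first construct a binary relation with many pinches. We then define it with few atoms, using the inner quantifiers, and place one copy at each block in $B$.

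### 4.1 Warmup: A Relation with Many Pinches

Let $I=[0,1)\cap\mathbb Q$, and write $\operatorname{fr}$ for the fractional part. Fix integers $h\ge2$, $w\ge1$ and $K\ge1$, and set
$$P=K^2h^3,\qquad D=\{i+Kh\,i^2\mid i=0,\dots,h-1\},\qquad \delta=\tfrac12P^{-w},$$
$$\textstyle S=\Big\{\sum_{j=1}^w d_jP^{-j}\ \Big|\ d_1,\dots,d_w\in D\Big\},\qquad J=\bigcup_{c\in S}(c,c+\delta).$$
The elements of $D$ are digits in base $P$. Hence $|S|=h^w$, and the intervals $[c,c+2\delta)$ for $c\in S$ are disjoint subsets of $[0,1)$.

For $x,y\in I$, let $R(x,y)$ hold in the following two cases:

- **(a)** $y<\frac12$, and $z=2y$ satisfies $z\in J$ and $0<\operatorname{fr}(Kx-z)<\delta$;
- **(b)** $y\ge\frac12$, and $z=2y-1$ satisfies $z\notin J$ and $\operatorname{fr}(Kx-z)=0$.

A *pinch* is a pair $(a,c)$ with $a\in\{0,\dots,K-1\}$ and $c\in S$. There are $Kh^w$ pinches.

**Lemma 4.1.** *For every $x\in I$ there is $y\in I$ with $R(x,y)$. Moreover, if $Kx=a+c+\tau$ for a pinch $(a,c)$ and $0<\tau<\delta$, then $R(x,y)$ implies $c<2y<c+\tau$.*

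*Proof.* If $\operatorname{fr}(Kx)\notin J$, use case (b) with $z=\operatorname{fr}(Kx)$. Otherwise $\operatorname{fr}(Kx)=c+\tau$ with $c\in S$ and $0<\tau<\delta$, and we use case (a) with $z=c+\tau/2$.

For the second claim, case (b) is impossible, since it forces $z=c+\tau\in J$. In case (a), write $z=c'+\tau_1$ and $\operatorname{fr}(Kx-z)=\tau_2$, with $c'\in S$ and $\tau_1,\tau_2\in(0,\delta)$. The numbers $c'+\tau_1+\tau_2$ and $c+\tau$ lie in $[0,1)$ and agree modulo $1$, so they are equal. Disjointness of the intervals gives $c'=c$. Hence $0<\tau_1<\tau$. ∎

On an evenly spaced grid, one line could serve many pinches. The digits in $D$ prevent this, by the convexity argument of Behrend [8].

**Lemma 4.2.** *Let $0<\lambda<1$ and $\mu\in\mathbb Q$. At most two pinches $(a,c)$ satisfy $c=\lambda(a+c)+\mu$.*

*Proof.* The equation makes $c$ a strictly increasing affine function of $a$. Suppose it has three solutions with $a_1<a_2<a_3$. Put $p=a_3-a_2$ and $q=a_2-a_1$. Then $p+q<K$, the $c_j$ are distinct, and
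$$p\,c_1+q\,c_3=(p+q)\,c_2.\tag{3}$$
For $c\in S$, write the integer $P^wc$ in the mixed radix system whose radices are alternately $Kh$ and $Kh^2$. Each base-$P$ digit $i+Kh\,i^2$ becomes the two digits $i$ and $i^2$. Since $p+q<K$, no carry occurs on either side of (3). So at each base-$P$ position the indices $i_1,i_2,i_3$ of the three numbers satisfy
$$p\,i_1+q\,i_3=(p+q)\,i_2,\qquad p\,i_1^2+q\,i_3^2=(p+q)\,i_2^2 .$$
Strict convexity of the square gives $i_1=i_2=i_3$. Thus $c_1=c_2=c_3$, a contradiction. ∎

For $w=1$ and $K=h$, the relation $R$ has a quantifier-free definition with $O(h)$ atoms, and it has $h^2$ pinches. Suppose that a term $2y=\lambda Kx+\mu$ works for arbitrarily small $\tau$ at a pinch. By Lemma 4.1, it has $0<\lambda<1$ and satisfies the equation of Lemma 4.2. So $h^2/2$ terms are needed. The rest of this section extends this argument to all prefixes.

### 4.2 Defining the Relation with Few Atoms

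A *$b$-formula* is a prenex formula with prefix $Q_bx_b\cdots Q_\omega x_\omega$ whose quantified variables range over $I$. Its free variables come from earlier blocks. An $(\omega+1)$-formula is quantifier-free.

The next two lemmas let several claims share the same quantifiers. They adapt repeated composition [4, 6, 7] and the parallel play technique of Carmosino et al. [9].

**Lemma 4.3.** *If $Q_b=\forall$, a conjunction of $q$ many $b$-formulas is equivalent to a $b$-formula with $2q$ additional atoms. If $Q_b=\exists$, the same holds for a disjunction.*

*Proof.* Let $z$ be the first variable of block $b$, and let $\vartheta_0,\dots,\vartheta_{q-1}$ be the matrices. Use the matrix
$$\textstyle\bigwedge_{j<q}\big(j\le qz<j+1\ \to\ \vartheta_j[(qz-j)/z]\big).$$
Choosing $z\in I$ amounts to choosing an index $j$ and a value $qz-j\in I$. ∎

For $b=\omega+1$, both connectives are available without additional atoms.

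**Lemma 4.4.** *Let $g:\mathbb Q\to I$ be affine on each of at most $2h+2$ intervals that partition $\mathbb Q$. Let $u$ be a term, and let $\theta(\cdot)$ be a quantifier-free condition with at most two atoms, both over the blocks before $b$. Then $\theta(g^{W_b}(u))$ is equivalent to a $b$-formula with at most $14hW_b-4$ atoms. Here $g^j$ is the $j$-fold iterate of $g$.*

*Proof.* See Appendix B. ∎

Fix $b\in B$, and put
$$k=k_b,\qquad w=W_{b+1},\qquad N=h^w,\qquad K=N^k.$$
Let $R_b$ be the relation of Section 4.1 for these parameters. It has $N^{k+1}=h^{W_b}$ pinches. Define
$$f(t)=\begin{cases}\operatorname{fr}(ht)&\text{if }-1\le t<1,\\0&\text{otherwise,}\end{cases}\qquad g(t)=\begin{cases}\operatorname{fr}(Pt)&\text{if }\lfloor Pt\rfloor\in D,\\0&\text{otherwise.}\end{cases}$$
Both functions satisfy the hypothesis of Lemma 4.4. We have $f^w(t)=\operatorname{fr}(Nt)$ on $[-1,1)$. Also, $g^w(z)=P^w(z-c)$ on $[c,c+2\delta)$ for $c\in S$, and $g^w$ is zero elsewhere. Thus $z\in J$ if and only if $0<g^w(z)<\frac12$.

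Write $x_b=(y_1,\dots,y_k)$ and $y_0=x$. Let $C_b(x,x_b)$ be the conjunction of the following $k+3$ conditions:
$$\begin{aligned}
&y_i=f^w(y_{i-1})\qquad(1\le i<k),\\
&y_k<\tfrac12\ \to\ 0<g^w(2y_k)<\tfrac12,\\
&y_k<\tfrac12\ \to\ 0<f^w\big(y_{k-1}-2y_k/N\big)<\delta,\\
&y_k\ge\tfrac12\ \to\ \neg\big(0<g^w(2y_k-1)<\tfrac12\big),\\
&y_k\ge\tfrac12\ \to\ f^w\big(y_{k-1}-(2y_k-1)/N\big)=0 .
\end{aligned}$$
Let all variables lie in $I$. The first line determines $y_1,\dots,y_{k-1}$ and gives $y_{k-1}=\operatorname{fr}(N^{k-1}x)$. Then $f^w(y_{k-1}-z/N)=\operatorname{fr}(Kx-z)$ for $z\in I$, so the other four lines say exactly $R_b(x,y_k)$.

By Lemma 4.4, each condition is equivalent to a $(b+1)$-formula with at most $14hw-3$ atoms. The one additional atom is the guard on $y_k$, which we move into the matrix.

### 4.3 Combining the Blocks

Let $B=\{b_1<\dots<b_r\}$, so that $b_{i+1}=b_i+2$. Write $x_{b,1}$ for the first variable of block $b$. For $b\in B$, from right to left, define a closed $(b-1)$-formula
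$$\Phi_b\;=\;\forall x_{b-1}.\ \exists x_b.\ \big(\Phi_{b+2}\wedge C_b(x_{b-1,1},x_b)\big).$$
We omit $\Phi_{b+2}$ when $b=b_r$. The conjuncts are merged by Lemma 4.3, with $\Phi_{b+2}$ at index $0$.

The sentence $\varphi_h$ is $\Phi_{b_1}$, preceded by a dummy block if $Q_1=\exists$. To make its quantifiers range over $\mathbb Q$, we nest the usual guards in the matrix in the order of the blocks. The guard is "$x_b\in I^{k_b}\to$" for a universal block and "$x_b\in I^{k_b}\wedge$" for an existential block.

Block $b\in B$ contributes at most
$$(k_b+3)(14hW_{b+1}-1)+2\;\le\;28hW_b$$
atoms, and the guards contribute at most $2n$. The total is at most $28Eh+2n$. The constants $P$, $N$ and $\delta$ have $O(E^2\log h)$ bits. Each variable of an atom is rescaled at most once by Lemma 4.3, so the same bound holds for all coefficients.

**Lemma 4.5.** *The sentence $\varphi_h$ is true. Moreover, there are positive rationals $\kappa_1,\dots,\kappa_r$ with the following property. For $\xi\in I^r$, set $x_{b_i-1,1}=\kappa_i\xi_i$ and set all other universal variables to $0$. If values of the existential variables make every residual formula true, then $x_{b_i}\in I^{k_{b_i}}$ and $C_{b_i}(\xi_i,x_{b_i})$ hold for every $i$.*

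*Proof.* Each $\Phi_b$ is true, by Lemma 4.1 and induction from the right.

Let $\kappa_1=1$, and let $1/\kappa_{i+1}$ be the number of conjuncts merged in $\Phi_{b_i}$. In the matrix of Lemma 4.3, the value $\kappa_{i+1}\xi_{i+1}$ selects index $0$ and passes $\xi_{i+1}$ to $\Phi_{b_{i+1}}$. By induction on $i$, all guards before block $b_i$ hold, and $\psi_{b_i}$ is equivalent under the given values to
$$x_{b_i}\in I^{k_{b_i}}\ \wedge\ C_{b_i}(\xi_i,x_{b_i})\ \wedge\ \Phi_{b_{i+1}} .$$
The last conjunct is absent for $i=r$. ∎

It remains to show that the costs multiply. A term for a later block may use earlier variables, and it could try to borrow a small positive offset from an earlier pinch. We rule this out by approaching the later pinches much faster than the earlier ones.

*Proof of Theorem 2.3(2).* Let $\pi$ be winning for $\varphi_h$. Write $K_i$ for the parameter $K$ of block $b_i$, and put $X_i=K_i\xi_i$. Assign the universal variables as in Lemma 4.5. Along a fixed branch, twice the last variable of block $b_i$ is an affine function $t_i(X_1,\dots,X_i)$. It cannot depend on $X_j$ for $j>i$, since those variables are quantified later.

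Choose a pinch $(a_i,c_i)$ of $R_{b_i}$ for each $i$. There are $\prod_i h^{W_{b_i}}=h^E$ such choices. For small rational $\tau>0$, put
$$X_i(\tau)=a_i+c_i+\tau^i .$$
By Lemmas 2.2, 4.5 and 4.1, some branch satisfies
$$0\;<\;t_i(X_1(\tau),\dots,X_i(\tau))-c_i\;<\;\tau^i\qquad(1\le i\le r).\tag{4}$$
Since $\pi$ is finite, one branch satisfies (4) along a sequence $\tau\to0$. Assign that branch to the chosen tuple of pinches.

The middle expression in (4) is a polynomial in $\tau$ of degree at most $i$. For $1\le j\le i$, its coefficient of $\tau^j$ is the coefficient of $X_j$ in $t_i$. By (4), all its coefficients of degree less than $i$ vanish, and its coefficient of $\tau^i$ lies strictly between $0$ and $1$. Therefore
$$t_i=\lambda_iX_i+\mu_i,\qquad 0<\lambda_i<1,\qquad c_i=\lambda_i(a_i+c_i)+\mu_i .\tag{5}$$
The branch determines $\lambda_i$ and $\mu_i$. By Lemma 4.2, it leaves at most two possibilities for each pinch $(a_i,c_i)$. So each branch is assigned to at most $2^r$ tuples, and $|\pi|\ge h^E/2^r$. ∎

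A *Skolem set* for $\exists y.\vartheta(u,y)$ is a finite set $T$ of tuples of terms such that $\exists y.\vartheta$ is equivalent to $\bigvee_{t\in T}\vartheta[t/y]$.

**Corollary 4.6.** *Fix the length $k$ of $y$. The worst-case size of a smallest Skolem set for a quantifier-free $\vartheta$ with $m$ atoms is $\Theta(m^{k+1})$. The lower bound holds when $u$ is a single variable.*

*Proof.* Corollary 3.2 gives the upper bound $3^k(m+k)^{k+1}$. For the lower bound, take the matrix of $\varphi_h$ for the prefix $\forall u\,\exists y$, where $E=k+1$. Since $\varphi_h$ is true, every Skolem set is a winning skeleton. ∎

## 5 Rounds of the Primal-Dual Procedure

This section turns from witness size to the number of iterations. We assume $Q_1=\forall$ and $\omega\ge2$. A prefix starting with $\exists$ is handled by exchanging the players.

The procedure of [1, Algorithm 1] maintains candidates $\varrho$ and $\pi$. In one *round*, it first checks whether $\pi$ is winning. If not, it chooses an UNSAT skeleton that beats $\pi$, called a *counter*, and either joins it to $\varrho$ or replaces $\varrho$ by it. It then does the same with the roles exchanged. A run is *accumulating* if it always takes joins.

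An unrestricted counter could be a complete witness, so a lower bound on rounds needs some restriction. We restrict only the first move. An *opening* of a skeleton is a tuple that it proposes for the first block of its player.

**Definition 5.1.** Consider runs in which both initial candidates have one opening.

- A run is *incremental* if each round increases the number of openings of $\pi$ by at most one.
- A run is *model-based* if every UNSAT counter has one opening, and every SAT counter has at most as many openings as the current $\varrho$. ∎

Counters extracted from a single SMT model, as in [2] and [1, Section 6.2], satisfy the model-based restrictions. Incremental runs arise when the solver answers only the opening of $\varrho$ that has just changed. Neither notion restricts the choice of terms or the subtree below an opening. For example, a counter may contain a complete solution of a subgame.

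**Theorem 5.2.** *Fix a prefix with $Q_1=\forall$ and $\omega\ge2$.*

1. *On $\varphi_h$, every incremental run takes at least $h^{W_2}/2$ rounds. Every model-based run takes at least $(h^{W_2}/2)^{1/2}$ rounds.*
2. *Every sentence with $m$ atoms has a run of at most $3^{k_2}(m+n)^{W_2}$ rounds that is accumulating, incremental and model-based.*

*Hence the shortest incremental run takes $\Theta(m^{W_2})$ rounds in the worst case.*

*Proof.* (1) The function $t_1$ in (5) is determined by the opening of the branch, and it serves at most two pinches of $R_2$. So a winning SAT skeleton has at least $h^{W_2}/2$ openings. Since $\varphi_h$ is true, a run can stop only with such a skeleton.

At the start of round $T$ of an incremental run, $\pi$ has at most $T$ openings. In a model-based run, $\varrho$ has at most $j+1$ openings after its update in round $j$. So at the start of round $T$, the skeleton $\pi$ has at most $1+\sum_{j=1}^{T-1}(j+1)\le T^2$ openings.

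(2) If the sentence is false, it has a winning UNSAT skeleton with one opening. Use this as the first counter.

Otherwise let $\pi^*$ be the winning skeleton of Section 3.2. It has at most $3^{k_2}(m+n)^{W_2}$ openings. For each value $c$ of $x_1$, some opening of $\pi^*$, together with its whole subtree, gives a true disjunct of $\varphi|\pi^*\rangle$ at $c$. Call this an *answer* to $c$.

Start with any $\varrho$ that has one opening, and let $\pi$ consist of an answer to it. In each round, prune an UNSAT counter to a single opening $c$ at which it beats $\pi$, and join it to $\varrho$. Then $\pi$ contains no answer to $c$, so $c$ is a new opening. As the SAT counter, take $\pi$ together with an answer to $c$. This keeps an answer in $\pi$ for every opening of $\varrho$, and it keeps the two numbers of openings equal. Each completed round adds a new opening of $\pi^*$, which gives the bound. ∎

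## 6 Lagrangian with Infinitesimals

This section removes the cost of pinches by extending the terms. Infinitesimal test points are due to Loos and Weispfenning [5]. Under alternation, an offset must be smaller than every positive quantity determined by earlier moves, and the opponent must be allowed to respond at that scale. We therefore give each block its own domain.

### 6.1 Definition and Witness Checks

Let
$$V_b=\mathbb Q\oplus\mathbb Q\varepsilon_1\oplus\dots\oplus\mathbb Q\varepsilon_b$$
be ordered lexicographically. Thus $\varepsilon_b$ is positive and smaller than every positive element of $V_{b-1}$. The theory of nontrivial ordered $\mathbb Q$-vector spaces has quantifier elimination. Hence the inclusions $\mathbb Q=V_0\subseteq\dots\subseteq V_\omega$ preserve the truth of all LRA formulas. In particular, Lemmas 3.1 and 3.3, which are first-order statements for a fixed $\varphi$, hold in each $V_b$.

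An *$\varepsilon$-skeleton* is a skeleton whose terms for block $b$ have rational linear coefficients and a constant in $V_b$. In a play between two $\varepsilon$-skeletons, every block $b$ receives values in $V_b$. We call such assignments *admissible*.

Define $L_\varepsilon(\varrho,\pi)$ by evaluating $\langle\varrho|\varphi|\pi\rangle$ in $V_\omega$. Additional branches only add conjuncts or disjuncts, so $L_\varepsilon$ is anti-monotone in $\varrho$ and monotone in $\pi$. In $\varphi|\pi\rangle$, we now let each universal block $b$ range over $V_b$.

**Lemma 6.1.** *We have $\inf_\varrho L_\varepsilon(\varrho,\pi)=1$ if and only if $\varphi|\pi\rangle$ holds. In that case $\varphi$ is true, and the conclusion of Lemma 2.2 holds in $V_\omega$.*

*Proof.* If $\varphi|\pi\rangle$ holds, then so does its admissible instance $\langle\varrho|\varphi|\pi\rangle$.

Conversely, suppose that $\psi_b|\pi'\rangle$ fails at an admissible point. We build a counter at that point, with constant terms, by induction on $\pi'$. At a universal block we take a falsifying value. At an existential block we join the counters for all disjuncts and use anti-monotonicity.

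Finally, $\psi_b|\pi'\rangle$ implies $\psi_b$ at admissible points, by downward induction on $b$. The universal step uses the fact that a universal formula true in $V_b$ remains true in $V_\omega$. So $\varphi$ is true, and the proof of Lemma 2.2 applies. ∎

To check $\varphi|\pi\rangle$, rename its universal variables apart and represent each variable of block $b$ by $b+1$ rational variables. Each atom becomes a lexicographic comparison with $O(\omega)$ atoms. The witness check is therefore a quantifier-free LRA query, as it is for $L_{\mathrm{FK}}$. The check for UNSAT skeletons is dual.

### 6.2 Witness Size and Rounds

With the sets $H_b$ of Section 3.2, define
$$U_b=\{v_\Gamma+\varepsilon_bd_\Gamma\mid\Gamma\text{ a frame of }H_b\}.$$
By (2), we have $|U_b|\le3^{k_b}(m+n)^{k_bW_{b+1}}$.

At an admissible $u$, every value $\ell(u,v_\Gamma(u))$ lies in $V_{b-1}$. If it is nonzero, adding a rational multiple of $\varepsilon_b$ does not change its sign. Together with Lemma 3.1, this gives the following property.

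**(∗)** At an admissible $u$, the tuple $v_\Gamma+\varepsilon_bd_\Gamma$ has sign vector $\sigma_\Gamma(u)$. Every value of $x_b$ in $V_\omega^{k_b}$ has one of these sign vectors.

**Theorem 6.2.** *The Lagrangian $L_\varepsilon$ enjoys strong duality, and its optimal value is $1$ exactly when $\varphi$ is true. Every true sentence has a winning SAT $\varepsilon$-skeleton of size at most $3^n(m+n)^{E_\varepsilon}$. For every fixed prefix, the worst-case size of a smallest one is $\Theta(m^{E_\varepsilon})$.*

*Proof.* By (∗) and Lemma 3.3, the proof of Theorem 2.3(1) goes through with $U_b$ in place of $T(H_b)$. This gives the upper bound. The dual construction gives an UNSAT witness for each false sentence, and strong duality follows.

For the lower bound, we may assume $B\ne\emptyset$. Repeat the construction of Section 4.3 with $C_b$ replaced by
$$\textstyle\bigwedge_{i=1}^{k}\ y_i=f^w(y_{i-1}).$$
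The sentence is true and has at most $28Eh+2n$ atoms. Lemma 4.5 holds with the same proof, also in $V_\omega$. It forces the last variable of block $b_i$ to equal $\operatorname{fr}(K_i\xi_i)$.

Consider a box $\prod_i[a_i/K_i,(a_i+1)/K_i)\subseteq I^r$ with integers $a_i$. On this box the forced values are $K_i\xi_i-a_i$. The rational points at which a given branch produces these values form an affine subspace of $\mathbb Q^r$, possibly empty. By Lemma 6.1, the finitely many subspaces given by a winning skeleton cover the box. So one of them is all of $\mathbb Q^r$.

Each box therefore has a branch that computes the functions $K_i\xi_i-a_i$ identically. Different boxes need different branches, and there are $\prod_iK_i=h^{E_\varepsilon}$ boxes. ∎

A *$U$-skeleton* is an $\varepsilon$-skeleton that uses only tuples from $U_b$ at block $b$. These finitely many skeletons also supply all the counters that the procedure needs.

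**Theorem 6.3.** *Every $U$-skeleton that is not winning has a counter that is a $U$-skeleton. If $Q_1=\forall$, every accumulating run for $L_\varepsilon$ that uses only $U$-skeletons stops within $3^n(m+n)^{E_\varepsilon}$ rounds, whether $\varphi$ is true or false.*

*Proof.* Let $\pi$ be a SAT $U$-skeleton. We show by downward induction on $b$ that each subformula $\psi_b|\pi'\rangle$ has two properties at admissible points:

- its truth depends only on the sign vector of $H_b$;
- its truth is unchanged if every universal block $j>b$ is restricted to $U_j$.

Both are clear for $b=\omega$. Consider the step from $b$ to $b-1$. At an existential block, the formula is a disjunction over some tuples of $U_b$. At a universal block, (∗) and the first property let us replace the quantifier by the conjunction over $U_b$. In both cases the tuples have sign vectors $\sigma_\Gamma(u)$, which are determined by the sign vector of $H_{b-1}$. This completes the induction.

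Hence, if $\pi$ is not winning, the UNSAT skeleton containing all $U$-branches beats it. The argument for the other player is dual.

In a completed round of an accumulating run, the updated $\varrho$ beats the old $\pi$ and loses to the new $\pi$. So $\pi$ gains a branch. It starts with at least one branch and has at most $\prod_{b\in B}|U_b|\le3^n(m+n)^{E_\varepsilon}$ branches. ∎

**Example 6.4.** For $Q_1=\forall$ and $\omega\ge2$, telescoping gives
$$\textstyle E_\varepsilon\le\sum_{b\ge2}(W_b-W_{b+1})=W_2-1.$$
So, for large $h$, the longest run allowed by Theorem 6.3 on $\varphi_h$ is shorter than the shortest incremental run with affine terms. For the prefix $\forall\exists\forall\exists$, these runs take $O(m^5)$ and $\Omega(m^8)$ rounds, respectively. ∎

## 7 Related Work and Concluding Remarks

Strategy skeletons and their improvement by counter-strategies were introduced by Farzan and Kincaid [2]. The Lagrangian formulation and its strong duality are due to Tsukada et al. [1]. Theorem 2.3 is the optimal quantitative form of that duality for each fixed prefix. Murphy and Kincaid [14] refine the method by following the connectives of a formula and solving subgames. Our theorems concern prenex, tree-shaped skeletons, and we make no claim about their representation.

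The quadratic Skolem sets go back to Ferrante and Rackoff [3] and Weispfenning [4]. Loos and Weispfenning [5] obtain elimination sets of linear size by admitting nonstandard terms. Corollary 4.6 shows that affine terms alone cannot achieve subquadratic size, even when they are chosen separately for each formula. We know of no earlier proof of this. Reynolds, King and Kuncak [12] use both midpoints and virtual terms for quantifier instantiation, and Dutertre and de Moura [13] represent infinitesimals lexicographically in an SMT solver. Section 6 builds on these ideas. Its contribution is the exact witness size under alternation and the bound on runs.

Eliminating a whole block at once is also an established technique. Sontag [11] uses polyhedral arguments to bound the complexity of real addition with a fixed number of alternations. The product $\prod(k_b+1)$ appears in the upper bounds of Basu, Pollack and Roy [10], who also use infinitesimals to sample sign conditions. Lemma 4.4 follows the composition constructions of Weispfenning [4], Davenport and Heintz [6], and Brown and Davenport [7]. The idea of letting both players subdivide while subformulas share quantifiers appears in [9]. Composition by itself gives our lower bound with exponent $E_\varepsilon$. The larger exponent $E$ comes from the pinches and from the argument that their costs multiply.

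Other work measures different kinds of witnesses. Buss and Pudlák [15] show that Herbrand game trees in first-order logic can be forced to have arbitrarily complex shapes. Akshay et al. [16] study the complexity of Skolem functions in Presburger arithmetic.

Our bounds match when the prefix is fixed. The hard sentences have size exponential in the number of blocks, so we do not obtain a tight bound in terms of input length alone. For the shortest model-based runs, Theorem 5.2 places the exponent between $W_2/2$ and $W_2$. We leave open its exact value, as well as the worst case of the particular term selection rule of [2]. Finally, pinches rely on the density of $\mathbb Q$. The integer skeletons used for fixed-point logic in [1, Section 7] need a separate analysis.

## A Proof of Lemma 3.1

We use two standard facts [17, Chapter 8]. A nonempty polyhedron that contains no line has a chain of faces of all dimensions from $0$ to its own. The affine hull of a face is cut out by the defining constraints that are tight on the whole face.

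By (1), each $\sigma_\Gamma(u)$ is attained. Conversely, fix $u$ and $y$, and let $\sigma$ be the sign vector at $(u,y)$. We suppress $u$ from the notation. Let $F$ be the polyhedron defined by $\ell=0$ when $\sigma(\ell)=0$, and by $\sigma(\ell)\,\ell\ge0$ otherwise. It contains $y$. Since $H$ contains the coordinates, $F$ lies in an orthant and contains no line. Choose faces
$$F_0\subset F_1\subset\dots\subset F_p=F,\qquad\dim F_i=i.$$
Let $Z_i$ be the set of members of $H$ that vanish on $F_i$. The vectors $a_\ell$ with $\ell\in Z_i$ span a space of dimension $k-i$. Also, $Z_p=\{\ell\mid\sigma(\ell)=0\}$, since $y\in F$.

Choose $\ell_{p+1},\dots,\ell_k\in Z_p$ with independent vectors. For $1\le i\le p$, choose $\ell_i\in Z_{i-1}\setminus Z_i$. This $\ell_i$ is not constant on $F_i$, so $a_{\ell_i}$ is outside the span of the vectors of $Z_i$. Hence $a_{\ell_1},\dots,a_{\ell_k}$ are independent.

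With $s_i=\sigma(\ell_i)$ we obtain a frame $\Gamma$ such that $F_0=\{v_\Gamma\}$. The affine hull of $F_i$ is $v_\Gamma+\operatorname{span}(e_1,\dots,e_i)$. We check $\sigma_\Gamma(\ell)=\sigma(\ell)$ in three cases.

- Suppose $\ell\notin Z_0$. Then $\ell(v_\Gamma)\ne0$, and its sign is $\sigma(\ell)$ because $v_\Gamma\in F$.
- Suppose $\ell\in Z_p$. Then $\ell(v_\Gamma)=0$ and $\langle a_\ell,e_j\rangle=0$ for $j\le p$. Since $s_j=0$ for $j>p$, we get $\langle a_\ell,d_\Gamma\rangle=0=\sigma(\ell)$.
- Suppose $\ell\in Z_{i-1}\setminus Z_i$ with $1\le i\le p$. Then $\ell(v_\Gamma)=0$ and $\langle a_\ell,e_j\rangle=0$ for $j<i$. So $\ell=\langle a_\ell,e_i\rangle\,\ell_i$ on $F_i$. Evaluating at a point of $F_i$ where $\ell\ne0$ gives $\sigma(\ell)=\operatorname{sgn}(s_i\langle a_\ell,e_i\rangle)\neq0$. By the choice of $\eta$, this is the sign of $\langle a_\ell,d_\Gamma\rangle$. ∎

## B Proof of Lemma 4.4

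We use downward induction on $b$.

For $b=\omega+1$, we have $W_b=1$. Write $\theta(g(u))$ as a disjunction over the intervals on which $g$ is affine. Each disjunct needs at most two atoms for the interval and two for $\theta$. The total is at most $8h+8\le14h-4$, since $h\ge2$.

Now let $b\le\omega$. Write $x_b=(z_1,\dots,z_k)$, $z_0=u$ and $G=g^{W_{b+1}}$, so that $g^{W_b}=G^{k+1}$. Exactly one tuple in $I^k$ satisfies $z_{i+1}=G(z_i)$ for all $0\le i<k$. Thus $\theta(g^{W_b}(u))$ is equivalent to each of
$$\exists x_b\in I^k.\ \ \theta(G(z_k))\wedge\bigwedge_{0\le i<k}G(z_i)=z_{i+1}$$
and
$$\forall x_b\in I^k.\ \ \theta(G(z_k))\vee\bigvee_{0\le i<k}G(z_i)\ne z_{i+1}.$$
Choose the version whose quantifier is $Q_b$.

Equality and disequality each take two atoms, so the induction hypothesis expresses each of the $k+1$ components as a $(b+1)$-formula. Block $b+1$ is absent or has the quantifier opposite to $Q_b$. Hence Lemma 4.3 merges the components with at most two additional atoms each. The result has at most
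$$(k+1)(14hW_{b+1}-2)=14hW_b-2(k+1)\le14hW_b-4$$
atoms. ∎
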